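# Grouping Users of Similar Activity in Coded Caching: Additive Guarantees for Independent Users at Large Coding Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subpacketization is limited, the $K$ users of a coded caching network must share $\Lambda$ cache states, which support a coding gain $t+1$. We ask which users should share a state when they are active independently with different probabilities. Suppose that these probabilities are at most $1-\delta$ and that $t\ge t_0(\delta)$. We show that sorting the users by activity and cutting the list into suitable consecutive blocks minimizes the average delay up to an additive term $C(\delta)/\gamma$, where $\gamma$ is the normalized cache size. This error does not grow with $K$, $\Lambda$ or the load. For every $t\ge2$, and with no restriction on the probabilities, a single scalar equation determines the optimal delay up to an explicit, larger error. At heavy load and large $t$, this gives the exact leading constant of the penalty caused by random activity. Balancing the mean loads of the states can miss that constant by an arbitrarily large factor. Both additive guarantees extend to independent demands in $[0,1]$, where the first requires each variance to be at least $\delta$ times the mean. They therefore also apply to stochastic makespan minimization on many identical machines.

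## I. Introduction

Coded caching [1] uses the receivers' caches to serve many distinct requests with one transmission. Its full gain requires each file to be split into exponentially many subpackets [2]. With files of realistic size, the scheme can be run with only a limited number $\Lambda$ of distinct cache contents, called cache states, and many users must hold the same state. The delay then depends on how the active users are distributed over the states [3], [4], and a random distribution can be costly [5].

Malik, Serbetci and Elia [6] studied this network when each user has its own activity level, and posed the problem of finding the best user-to-cache state association. They bounded the delay of a given association and found its scaling law for identical users. They also proposed a heuristic for independent heterogeneous users. Their guiding principle is to keep apart users who often request files together.

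For independent users, the pairs that overlap most are pairs of very active users. This suggests giving every state the same mixture of heavy and light users. We ask whether mixing is in fact desirable. We find that, at large coding gain, one should instead put the heavy users together and give the states unequal mean loads.

### A. The connection between cache states, burstiness and load balancing

The delay is governed by the busiest states. Each state therefore needs a margin above its mean load, and this margin grows roughly like the square root of its variance. A rarely active user brings more variance per unit of mean than a frequently active one. Mixing makes every state pay for these bursty users, whereas concentrating them reduces the total margin.

This effect is known for overflow constraints. It appears in the theory of effective bandwidths [7], [8]. For normal demands it leads to sorting by variance-to-mean ratio, which Breitgand and Epstein [9] used for bin packing and Shabtai, Raz and Shavitt [10] used for overflow costs. These are the closest structural results that we know, and we borrow both effective bandwidths and sorting from this literature.

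Our problem has two further difficulties. The delay is an expected maximum, so it does not separate over the states. It also depends on tails for which matching two moments is not accurate enough.

The problem is an instance of stochastic minimum-norm load balancing. Kleinberg, Rabani and Tardos [11] gave a constant-factor approximation for the expected makespan. Ibrahimpur and Swamy [12] gave one for Bernoulli jobs under any monotone symmetric norm, which covers the setting of [6]. Approximation schemes are known for Poisson jobs [13], [14]. All these guarantees are multiplicative. At mean load $\mu$ per state, even a factor $1+\epsilon$ allows an error $\epsilon\mu$. For large $\mu$, this exceeds the whole penalty of random activity, which is $O(\sqrt{\mu\ln t})$. Our guarantees are additive, and so they resolve this penalty.

### B. Network setting

We use the network of [6]. A base station serves $K$ users, each of which caches a fraction $\gamma$ of the library.

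***Placement phase:*** The placement of [1] creates $\Lambda$ cache states, where $t=\Lambda\gamma$ is an integer with $2\le t\le\Lambda-1$. An association $\mathbf G$ gives one state to each user before any request is known.

***Delivery phase:*** User $k$ has a random demand $X_k$ with mean $p_k$, and the demands are independent. The load $v_\lambda$ is the total demand of the users holding state $\lambda$. In [6] the users are *on-off*, meaning that $X_k\in\{0,1\}$. We allow each $X_k$ to be any nonconstant random variable with finitely many values in $[0,1]$. We write $K_{\mathbf p}=\sum_kp_k$ and $\mu=K_{\mathbf p}/\Lambda$.

### C. Metrics of interest

If $l_1\ge\dots\ge l_\Lambda$ are the sorted loads, the delivery time of [3], [4] is $\sum_\lambda l_\lambda\binom{\Lambda-\lambda}{t}/\binom\Lambda t$. We use the same expression for real loads. Let $Q$ be an independent, uniformly random set of $g=t+1$ states. The average delay is then

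$$\overline T(\mathbf G)=\frac{\Lambda-t}{1+t}\,\tau(\mathbf G),\qquad \tau(\mathbf G)=E\max_{\lambda\in Q}v_\lambda .\tag{1}$$

We study $\tau^*=\min_{\mathbf G}\tau(\mathbf G)$ and the corresponding delay $\overline T^*$. The prefactor in (1) is less than $1/\gamma$. For $t=\Lambda-1$, $\tau$ is the expected makespan.

### D. Our contribution

- In Section II-A, we give each user a weight and an index. For every $t\ge2$, these determine $\tau^*$ within $O(1+\sqrt{\mu/\ln t})$, and a sorted association achieves this accuracy.
- In Section II-B, we prove our main result. If $\operatorname{Var}X_k\ge\delta p_k$ for all $k$ and $t\ge t_0(\delta)$, then moving the cut points reduces the error to a constant that depends only on $\delta$.
- In Section III, we show that the index sorts on-off users by activity. We compute the optimal penalty when $t$ and $\mu/\ln t$ grow, and we quantify the loss from balancing the means.

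### E. Notations

We write $\langle a_\lambda\rangle=\Lambda^{-1}\sum_\lambda a_\lambda$ and $a^+=\max(a,0)$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\overline\Phi$. The variables $Z,Z_1,\dots,Z_\Lambda$ are independent standard normals, independent of $Q$. We define $\zeta$ and $L$ by

$$\overline\Phi(\zeta)=1/g,\qquad L=\zeta^2/2,$$

so that $L\sim\ln t$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Main Results: Arbitrary Independent Demands

### A. Performance analysis with user weights

Let $\psi_k(\theta)=\ln Ee^{\theta X_k}$. The effective bandwidth $e_k(b)=b\,\psi_k(1/b)$ decreases from $e_k(0)=\max X_k$ to $p_k$ as $b$ grows. For $x>0$, put

$$w_k(x)=\min_{0\le b<x/L}\frac{e_k(b)}{x-Lb}.\tag{2}$$

Thus $1/w_k(x)$ copies of user $k$ fit in a state, if the Chernoff bound for exceeding load $x$ is to be at most $e^{-L}$. The function $w_k$ is continuous and decreases strictly from $\infty$ to $0$. Hence there is a unique $x^*$ with

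$$\sum_{k=1}^K w_k(x^*)=\Lambda .\tag{3}$$

We call $w_k=w_k(x^*)$ the *weight* of user $k$, and the minimizer $b_k$ in (2) its *index*. We also set $\beta=\sqrt{x^*}/\zeta$.

> **Algorithm 1**
>
> Step 01: Compute $x^*$, the weights and the indices.
>
> Step 02: Lay the users end to end on $[0,\Lambda)$ by increasing index, giving user $k$ length $w_k$. Break ties by decreasing $p_k$.
>
> Step 03: Cut $[0,\Lambda)$ at the integers into $\Lambda$ blocks.
>
> Step 04: Give each user the state whose block contains its left endpoint.

**Theorem 1.** *There is an absolute constant $C$ such that, for all independent demands in $[0,1]$ and all $2\le t<\Lambda$, the output $\mathbf G_1$ of Algorithm 1 satisfies*

$$x^*-C(1+\beta)\le\tau^*\le\tau(\mathbf G_1)\le x^*+\tfrac32\beta+C .$$

*Moreover $\mu\le x^*\le2\mu+L$, so $\beta=O(1+\sqrt{\mu/\ln t})$.*

*Proof.* See Appendix B. ∎

Equation (3) counts the states that would be needed if no state contained two different kinds of user. Theorem 1 says that, up to the stated error, no mixture does better. When $\mu=O(\ln t)$, the error is already a constant.

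### B. Optimality up to an additive constant

At heavier loads we need a finer choice of cut points. A *group* is a vector $A\in\mathbb R_{\ge0}^K$ of fractional amounts of users. A block of the line in Algorithm 1 is a group in the obvious way. Let $w(A)=\sum_kA_kw_k$, let $e_A=\sum_kA_ke_k$, and define

$$x_A=\min_{b\ge0}\{e_A(b)+Lb\},\quad m_A=\sum_kA_kw_k(x^*-\zeta^2b_k),\quad s_A^2=\zeta^2\sum_kA_kw_kb_k^2 .\tag{4}$$

Here $x_A$ approximates the load that is exceeded with probability $1/g$. The pair $(m_A,s_A^2)$ describes a normal law fitted to that part of the tail. In general it differs from the true mean and variance. For a positive vector $\mathbf s$, let

$$\Gamma(\mathbf s)=\zeta\langle s_\lambda\rangle+\min_{\langle y_\lambda\rangle=0}E\max_{\lambda\in Q}\{y_\lambda+s_\lambda(Z_\lambda-\zeta)\}.\tag{5}$$

> **Algorithm 2** (with a parameter $\beta_0$)
>
> Step 01: Run Algorithm 1. If $\beta<\beta_0$, return its output.
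>
> Step 02: Compute the values $s^\circ_\lambda$ of its blocks from (4).
>
> Step 03: Find a minimizer $\mathbf y$ in (5) for $\mathbf s=\mathbf s^\circ$.
>
> Step 04: Cut the same line into consecutive blocks $A_1,\dots,A_\Lambda$ for which $x_{A_\lambda}-y_\lambda$ does not depend on $\lambda$.
>
> Step 05: Give each user the state whose block contains its left endpoint.

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $t_0,\beta_0,C$ with the following property. Suppose that $t\ge t_0$ and that the independent demands in $[0,1]$ satisfy $\operatorname{Var}X_k\ge\delta p_k$ for every $k$. Then Algorithm 2 is well defined, and its output $\mathbf G_2$ satisfies*

$$\tau(\mathbf G_2)\le\tau^*+C,\qquad\overline T(\mathbf G_2)\le\overline T^*+C/\gamma .$$

*If $\beta\ge\beta_0$, then $\tau^*$ is within $C$ of*

$$x^*-\frac{\zeta^2}{\Lambda}\sum_kw_kb_k+\Gamma(\mathbf s^\circ).\tag{6}$$

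*Proof.* See Appendix D. ∎

The proof shows that the fitted normal laws describe every near-optimal association with bounded error. The following lemma then shows that it is best to make the fitted variances as unequal as possible, which is what sorting does.

**Lemma 1.** *Let $R\ge1$, $s_0>0$ and $t\ge t_0(R)$. On $[s_0,Rs_0]^\Lambda$, the function $\Gamma$ is concave in $(s_1^2,\dots,s_\Lambda^2)$. Every minimizer in (5) satisfies $\max_\lambda|y_\lambda|\le C(R)s_0/\zeta$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Apart from Step 03 of Algorithm 2, both algorithms use only a sort and one-dimensional searches. Step 03 is a convex program in $\Lambda$ variables. Its objective is a one-dimensional integral, because the distribution function of the maximum is a normalized elementary symmetric polynomial in normal distribution functions. The proof needs only a solution with $\max|y_\lambda|=O(\beta)$ whose value is within $O(1)$ of the minimum.

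**Corollary 1.** *Consider independent jobs with finitely many sizes in $[0,1]$, each with variance at least $\delta$ times its mean. On more than $t_0(\delta)$ identical machines, Algorithm 2 minimizes the expected makespan up to an additive constant $C(\delta)$.*

*Proof.* Take $t=\Lambda-1$ in Theorem 2. ∎

## III. Main Results: On-Off Users

We return to the users of [6]. For them, the variance condition of Theorem 2 reads $p_k\le1-\delta$.

**Proposition 1.** *Both algorithms list on-off users in decreasing order of activity.*

*Proof.* Let $p_j>p_k$. With $y=e^{1/b}-1$, we have $e_j(b)/e_k(b)=\ln(1+p_jy)/\ln(1+p_ky)$. This ratio increases strictly in $b$, because $v\mapsto\ln\ln(1+e^v)$ is strictly concave. Multiplying the inequalities that express the optimality of $b_j$ and $b_k$ in (2) gives $e_j(b_j)/e_k(b_j)\le e_j(b_k)/e_k(b_k)$. Hence $b_j\le b_k$. ∎

Let $\mu_\lambda$ and $\sigma_\lambda^2$ be the mean and variance of $v_\lambda$. The heuristic of [6] seeks to minimize $\sum_\lambda(\sigma_\lambda^2+(\mu_\lambda-\mu)^2)$. Since $\sum_\lambda\sigma_\lambda^2$ is fixed, this amounts to minimizing $\frac12(\sum_\lambda\mu_\lambda^2-\sum_kp_k^2)$, the expected number of active pairs that share a state.

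Call an association *mean-balanced* if $|\mu_\lambda-\mu|\le1$ for all $\lambda$. Every minimizer of this criterion is mean-balanced, since otherwise moving one user would improve it. So is the output of [6, Algorithm 1], which always adds a user to a state of smallest mean.

**Theorem 3.** *For independent on-off users, let*

$$\rho_1=\frac{\sum_kp_k\sqrt{1-p_k}}{K_{\mathbf p}},\qquad\rho_2=\sqrt{\frac{\sum_kp_k(1-p_k)}{K_{\mathbf p}}}.$$

*If $t\to\infty$ and $\mu/\ln t\to\infty$, then*

$$\tau^*=\mu+(\rho_1+o(1))\sqrt{2\mu\ln t},$$

*and Algorithm 1 achieves this. Every mean-balanced association has*

$$\tau(\mathbf G)\ge\mu+(\rho_2-o(1))\sqrt{2\mu\ln t}.$$

*Proof.* See Appendix E. ∎

By Jensen's inequality, $\rho_1<\rho_2$ unless all activity levels are equal. For the Pareto profile of [6], $\rho_1\approx0.54$ and $\rho_2\approx0.58$. In general the ratio is unbounded. If a fraction $\epsilon$ of the traffic comes from users with $p_k\to0$ and the rest from users with $p_k\to1$, then $\rho_1\to\epsilon$ and $\rho_2\to\sqrt\epsilon$.

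**Example 1.** At light load, mixing can nearly double the whole delay. Fix $\gamma$ and an integer $n\ge2$, and let $\Lambda\to\infty$. Take $n\Lambda$ heavy users of activity $1/2$ and $\Lambda^2$ light users of activity $\Lambda^{-1-1/n}$.

The criterion of [6] is minimized only by giving each state $n$ heavy and $\Lambda$ light users. Each load then reaches $2n-1$ with probability $\Omega(\Lambda^{-1+1/n})$, so $\tau\ge2n-1-o(1)$.

Now place the heavy users $n+1$ to a state, and spread the light users evenly over the remaining states. A light state has $E(v_\lambda-n-1)^+=O(\Lambda^{-1-2/n})$, so $\tau\le n+1+o(1)$.

## IV. Conclusions

For independent users whose activity is bounded away from one, and at large coding gain, giving the same cache state to users of similar activity is optimal up to an additive constant. The block sizes are set by the tails of the loads, and equal means are in general suboptimal.

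We have not optimized the constants, and an additive bound is uninformative when $\tau^*$ is itself bounded. It remains open whether Theorem 2 holds for small $t$, or without the variance condition. Theorem 1 covers these cases for $t\ge2$, with a larger error. Correlated activity is outside the scope of our results.

## Appendix

Throughout, $x=x^*$. A *fractional association* is a list of groups $A_1,\dots,A_\Lambda$ whose sum is the all-ones vector. We abbreviate $x_{A_\lambda}$ to $x_\lambda$, and similarly for other quantities. In particular $w_\lambda=w(A_\lambda)$, and $\langle w_\lambda\rangle=1$.

### A. A Gaussian representation of the loads

The function $\mathcal R(z)=e^{z^2/2}\overline\Phi(z)$ decreases on $z\ge0$, while $z\mathcal R(z)$ increases, and $\mathcal R(z)\asymp1/(1+z)$. Therefore

$$\begin{aligned}
&g\overline\Phi(z)\ge e^{L-z^2/2}\quad(0\le z\le\zeta),&& g\overline\Phi(\zeta+r)\le e^{-\zeta r}\quad(r\ge0),\\
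&\Phi(\zeta-r)^{g/2}\le\exp(-\tfrac12e^{\zeta r/2})\quad(0\le r\le\zeta),&& g\varphi(\zeta-r)\le C\zeta e^{\zeta r}\quad(r\in\mathbb R).
\end{aligned}\tag{7}$$

For a nonzero group $A$, put $\psi_A=\sum_kA_k\psi_k$ and $\mu_A=\psi_A'(0)$. The derivatives of $\psi_k$ are cumulants of a variable in $[0,1]$, so

$$0<\psi_A''\le\psi_A',\qquad|\psi_A'''|\le\psi_A''.\tag{8}$$

Define a nondecreasing function $q_A$ parametrically by

$$q_A(z)=\psi_A'(\theta),\qquad\frac{z^2}2=\theta\psi_A'(\theta)-\psi_A(\theta)=\int_0^\theta\eta\,\psi_A''(\eta)\,d\eta,\qquad z\theta\ge0 .$$

Extend it by constants outside the range of $z$, and put $q_A=0$ for the empty group. Equivalently, $q_A(z)$ is the infimum of $(\psi_A(\theta)+z^2/2)/\theta$ over $\theta>0$ when $z\ge0$, and its supremum over $\theta<0$ when $z\le0$.

Thus $q_A(0)=\mu_A$ and $q_A(\zeta)=x_A$. The minimizer $b_A$ in (4) equals $1/\theta$ at $z=\zeta$, or $0$ if $\zeta$ is outside the range. Differentiation gives $q_A'=z/\theta$ and $q_A''=(1-q_A'^2/\psi_A'')/\theta$. By (8),

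$$e^{-|\theta|}\le\frac{q_A'(z)^2}{\psi_A''(\theta)}\le e^{|\theta|},\qquad q_A'(z)^2\le\max\{q_A(z),\mu_A\},\qquad|q_A''(z)|\le2\ \text{ if }|\theta|\le1.\tag{9}$$

The next lemma is an auxiliary tool. For binomial laws, a sharp form is due to Zubkov and Serov [15]. We use the standard combination of exponential tilting and the Berry–Esseen theorem, as in [16].

**Lemma 2.** *The load $v$ of any set $A$ of users can be coupled with $Z$ so that $|v-q_A(Z)|$ is bounded by an absolute constant.*

*Proof.* Write $q=q_A$. By monotone coupling, it suffices to prove for all $u$ that

$$P(v>u+C)\le P(q(Z)>u-C),\qquad P(q(Z)>u+C)\le P(v>u-C).\tag{10}$$

The reflection $X_k\mapsto1-X_k$ reduces this to $u\ge\mu_A$, and the case $u\ge\max v$ is trivial. So let $u=\psi_A'(\theta)=q(z)$ with $\theta\ge0$.

Under the law tilted by $e^{\theta v}$, the variable $Y=v-u$ has mean zero and variance $\sigma^2=\psi_A''(\theta)$. By Berry–Esseen, the distribution function of $Y/\sigma$ is within $1/\sigma$ of $\Phi$. With $J(a)=E_\theta[e^{-\theta Y};Y>a]$, we have

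$$P(v>u+a)=e^{-z^2/2}J(a),\qquad P(q(Z)>u)=e^{-z^2/2}\mathcal R(z).$$

Also, (9) gives $e^{-\theta/2}\le\mathcal R(z)/\mathcal R(\theta\sigma)\le e^{\theta/2}$. Let $C_1$ be a large constant.

*Case $\theta\le1/C_1$ and $\sigma\ge C_1$.* With implied constants independent of $C_1$, we have $\mathcal R(z)=\mathcal R(\theta\sigma)+O(1/\sigma)$ and

$$J(\pm C_1)=\mathcal R(\theta\sigma)-\int_0^{\pm C_1/\sigma}e^{-\theta\sigma a}\varphi(a)\,da+O(1/\sigma).$$

The integral has absolute value at least $C_1\varphi(1)/(e\sigma)$. For large $C_1$ we get $J(C_1)\le\mathcal R(z)\le J(-C_1)$, which gives (10).

*Case $\theta\le1/C_1$ and $\sigma<C_1$.* Both $\operatorname{Var}v$ and $u-\mu_A$ are bounded, and $q(Z)$ has median $\mu_A$. For large $C$, Chebyshev's inequality shows that the left sides of (10) are at most $1/2$ and the right sides are at least $1/2$.

*Case $\theta>1/C_1$.* By Berry–Esseen, $Y$ lies in any unit interval with probability $O(1/(1+\sigma))$. Using Chebyshev's inequality for bounded $\sigma$ and Berry–Esseen otherwise, $P_\theta(|Y|\le C_2)\ge c/(1+\sigma)$ for some constant $C_2$. So there is a constant $C_3$ such that, for every $C>C_2$,

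$$J(C)\le\frac{e^{(C_3-C)\theta}}{1+\sigma},\qquad J(-C)\ge\frac{e^{-C_3\theta}}{1+\sigma},\qquad\frac{e^{-C_3\theta}}{1+\sigma}\le\mathcal R(z)\le\frac{e^{C_3\theta}}{1+\sigma}.$$

The infimum formula shows that $q(Z)>u+C$ forces $Z>\sqrt{z^2+2\theta C}$. This has probability at most $e^{-z^2/2-\theta C}\mathcal R(z)$. Taking $C\ge2C_3$ proves (10). ∎

For a fractional association, let $U=\max_{\lambda\in Q}q_\lambda(Z_\lambda)$. Lemma 2 gives $\tau(\mathbf G)=EU+O(1)$ for every ordinary association.

Since $0\le\psi_k(\theta)/\theta\le1$, we have $q_A\le q_{A'}+\sum_k(A_k-A_k')^+$. The last step of either algorithm adds at most one user to each block. Its output therefore has $\tau\le EU+O(1)$, where $U$ is computed from the fractional blocks.

### B. Proof of Theorem 1

Put $B=1+\beta$, and note that $x=2L\beta^2$. By (2),

$$e_k(b)\ge w_k(x-Lb)\quad\text{for all }b\ge0,\text{ with equality at }b=b_k.\tag{11}$$

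Hence the *pure group* of $1/w_k$ copies of user $k$ has $x_A=x$ and $b_A=b_k$. By (9), $b_k\le\beta$. For any group, (11) gives

$$x_A-x\ge(w(A)-1)(x-Lb_A),\qquad\text{and so}\qquad w(A)\le x_A/x\ \text{ if }x_A\le x.\tag{12}$$

From $w_k\ge p_k/x$ we get $x\ge\mu$. For $b\ge1$ we have $e_k(b)\le p_k(1+1/b)$, so summing (11) gives $x\le\mu(1+1/b)+Lb$. The choices $b=1$ and $b=B$ yield $x\le2\mu+L$ and $x\le\mu+3LB$.

*Achievability.* Let a block $A$ have smallest index $b^-$ and largest index $b^+$. Then $e_A(b^+)\le\sum_kA_ke_k(b_k)\le w(A)(x-Lb^-)$, so

$$q_A(z)\le w(A)(x-Lb^-)+b^+(z^+)^2/2 .\tag{13}$$

For $z\ge0$, we have $E((Z^+)^2-z^2)^+/2=\int_z^\infty a\overline\Phi(a)\,da\le\overline\Phi(z)$. If $w(A)=1$ and $b^+>0$, it follows that

$$E(q_A(Z)-x)^+\le b^+\,\overline\Phi\big(\zeta\sqrt{b^-/b^+}\big)\le\frac{b^-}g+\frac{b^+-b^-}2 ,$$

because $r\mapsto\overline\Phi(\zeta\sqrt r)$ is convex on $[0,1]$. If $b^+=0$, the left side is zero. Consecutive blocks satisfy $\sum_\lambda(b_\lambda^+-b_\lambda^-)\le\beta$. Therefore

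$$EU\le x+g\langle E(q_\lambda(Z)-x)^+\rangle\le x+\tfrac32\beta .$$

*Converse.* If $g<25$, the claim follows from $\tau^*\ge\mu\ge x-3LB$. If $x<4B$, it is trivial. We may thus assume that $g\ge25$ and $\kappa=2B/x\le1/2$.

Fix an association, and let $F_\lambda$ be the distribution function of $q_\lambda(Z)$. Put

$$\nu(u)=g\langle1-F_\lambda(u)\rangle,\qquad\nu=\nu(x),\qquad H=\int_x^\infty\nu(u)\,du,\qquad D=\langle(x-x_\lambda)^+\rangle .$$

Maclaurin's inequality gives $P(U\le u)\le\langle F_\lambda(u)\rangle^g\le e^{-\nu(u)}$. Since $1-e^{-a}\ge a/(1+a)$,

$$E(U-x)^+\ge H/(1+\nu).\tag{14}$$

We next bound the lower tail. Let $y=\min(x_\lambda,x)$. We claim that $q_\lambda(z)\ge y-\sqrt y(\zeta-z)$ for $z\le\zeta$. On $[0,\zeta]$ this holds because $\min(q_\lambda,y)$ is $\sqrt y$-Lipschitz by (9). For $z<0$, (9) gives $q_\lambda(z)\ge(\mu_\lambda-\sqrt{\mu_\lambda}|z|)^+$. This bound is nondecreasing in $\mu_\lambda$, so we may replace $\mu_\lambda$ by $\min(\mu_\lambda,y)$ and use the case $z=0$.

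Thus $F_\lambda(y-r\sqrt x)\le\Phi(\zeta-r)$ for $r>0$. By (7) and $\Phi(0)=1/2$, we have $\int_0^\infty\Phi(\zeta-r)^{g/2}dr\le C/\zeta$. For $u\le x$, Jensen's inequality gives $\langle F_\lambda(u)\rangle^g\le e^{-\nu/2}\langle F_\lambda(u)^{g/2}\rangle$. Integrating over $u\le x$,

$$E(x-U)^+\le e^{-\nu/2}(D+C\beta).\tag{15}$$

To bound $D$, we bound the weight of a group with $x_A>x$. Let $\ell=\sup_{\theta\ge0}(\theta x-\psi_A(\theta))$, which is less than $L$. We claim that

$$w(A)\le\max(1,\mu_A/x)\,e^{\kappa(L-\ell)}.\tag{16}$$

If $\mu_A>x$, scale $A$ down to mean $x$, which leaves $\ell=0$. So assume $\mu_A\le x$. Let $A(r)=e^{-r}A$, with corresponding value $\ell(r)$, and let $r_1$ be the first $r$ with $x_{A(r)}=x$. By (12), $w(A)\le e^{r_1}$.

For $0<r<r_1$, the supremum is attained where $\psi_{A(r)}'(\theta)=x$, and (9) gives $\theta\ge\sqrt{2\ell(r)/x}$. By (8),

$$\ell'(r)=\psi_{A(r)}(\theta)\ge x(1-e^{-\theta})\ge\frac{x\theta}{1+\theta}.$$

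Hence $r_1\le x^{-1}\int_\ell^L(1+\sqrt{x/(2a)})\,da\le(L-\ell)(1+2\beta)/x$, which proves (16).

By (7), a state with $x_\lambda>x$ has $e^{L-\ell}\le g(1-F_\lambda(x))\le g$. Since $\kappa\le1/2$ and $a^\kappa\le1+\kappa a$, (16) gives

$$w_\lambda\le1+\kappa g(1-F_\lambda(x))+\sqrt g\,(\mu_\lambda-x)^+/x .$$

Also $\langle(\mu_\lambda-x)^+\rangle\le2H/g$, because $\mu_\lambda$ is a median of $q_\lambda(Z)$. We apply (12) to the remaining states and use $\langle w_\lambda\rangle=1$. This gives $D\le2B\nu+2H/\sqrt g$.

Insert this bound and (14) into (15). Since $2(1+\nu)e^{-\nu/2}/\sqrt g\le1/2$, we obtain $E(x-U)^+\le CB+\frac12E(U-x)^+$. Equivalently,

$$EU\ge x+\tfrac12E(U-x)^+-CB.\tag{17}$$

Together with Lemma 2, this proves the converse. ∎

### C. Proof of Lemma 1

Constants in this subsection depend on $R$. We first show that the normal variable of the state attaining the maximum is close to $\zeta$.

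**Lemma 3.** *Let $h_1,\dots,h_\Lambda$ be nondecreasing functions with $s_0\le h_\lambda'\le Rs_0$ on $[0,\zeta]$ and $|h_\lambda(\zeta)-h_i(\zeta)|\le Rs_0/\zeta$ for all $\lambda,i$. Let $I$ maximize $h_\lambda(Z_\lambda)$ over $Q$. If $t\ge t_0(R)$, then*

$$E\big[|Z_\lambda-\zeta|^j;\,I=\lambda\big]\le\frac{C}{\Lambda\zeta^j},\qquad j=0,1,2,3 .$$

*Proof.* Write $Z_\lambda=\zeta-r$. On the event $\lambda\in Q$, the density of $r$ is at most $C\zeta e^{\zeta r}/\Lambda$ by (7). This settles the range $r\le2R/\zeta$.

If $r>2R/\zeta$ and $I=\lambda$, then each of the other $t\ge g/2$ members $i$ of $Q$ has $Z_i\le\zeta-\min(r,\zeta)/(2R)$. By (7), this has probability at most $\exp(-\frac12e^{\zeta\min(r,\zeta)/(4R)})$. The substitution $a=\zeta r$ now bounds the contribution of $r\le\zeta$ by $C\zeta^{-j}/\Lambda$. The range $r>\zeta$ contributes at most $Cg\zeta^3\exp(-\frac12e^{\zeta^2/(4R)})/\Lambda$, which is smaller still. ∎

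*The minimizer.* By scaling, let $s_0=1$. The objective in (5) is convex and coercive on $\langle y_\lambda\rangle=0$, so it has a minimizer. Let $Y_\lambda=y_\lambda+s_\lambda(Z_\lambda-\zeta)$, and let $I$ attain the maximum over $Q$. The partial derivatives of the objective are $P(I=\lambda)$, so $I$ is uniform.

For this step only, shift and relabel so that $\max_\lambda y_\lambda=y_1=0$. Let $P_\lambda(u)$ be the probability, given $\lambda\in Q$, that all other members of $Q$ have $Y_i\le u$. Uniformity of $I$ means that $EP_\lambda(Y_\lambda)=1/g$. Put $n(u)=\frac t{\Lambda-1}\sum_iP(Y_i>u)$. The union bound and Maclaurin's inequality give

$$1-n(u)\le P_\lambda(u)\le e^{1-n(u)}.$$

At $u_0=-2R/\zeta$, (7) gives $P(Y_1>u_0)\ge e/g$. Hence $P_1(u_0)\le1/e$, and so $n(u_0)\ge1/2$. Since $\varphi(z)\ge z\overline\Phi(z)$, we have $-n'/n\ge\zeta/(2R)$ on $[-\zeta/2,0]$. Therefore

$$P_\lambda(-r)\le\exp\big(1-\tfrac16e^{\zeta\min(r,\zeta/2)/(2R)}\big)\qquad(r\ge2R/\zeta).$$

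Suppose that $y_\lambda\le-2d/\zeta$ for some $d\ge2R$, and write $Z_\lambda=\zeta-r$. The event $r\le-d/(R\zeta)$ has probability at most $e^{-d/R}/g$. Outside it, $Y_\lambda\le-d/\zeta-r^+$. By (7),

$$1=gEP_\lambda(Y_\lambda)\le e^{-d/R}+C\int_{\mathbb R}e^a\exp\big(-\tfrac16e^{(d+a^+)/(2R)}\big)\,da+g\exp\big(1-\tfrac16e^{\zeta^2/(4R)}\big).$$

This is false once $d$ and $t$ are large in terms of $R$. The bound on $\mathbf y$ follows.

*Concavity.* Return to $\langle y_\lambda\rangle=0$, and let $a_\lambda=E[Z_\lambda\mid I=\lambda]$. Uniformity of $I$ and Lemma 3 give

$$\Gamma(\mathbf s)=\langle a_\lambda s_\lambda\rangle,\qquad a_\lambda=\zeta+O(1/\zeta).\tag{18}$$

Take $\mathbf s'\in[1,R]^\Lambda$ and put $\epsilon_\lambda=s_\lambda'-s_\lambda$. For $0\le r\le1$, let $\phi(r)$ be the expectation in (5) with the same $\mathbf y$ and with slopes $s_\lambda+r\epsilon_\lambda$. We claim that

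$$\phi(1)\le\phi(0)+\phi'(0)+C\langle\epsilon_\lambda^2\rangle/\zeta .\tag{19}$$

Replace the maximum by the smooth function $f(\mathbf u)=\eta\ln\sum_{\lambda\in Q}e^{u_\lambda/\eta}$. Its Hessian has nonpositive off-diagonal entries and zero row sums, so as a quadratic form it is at most twice its diagonal. The smoothed $\phi''(r)$ is thus at most $2\sum_\lambda\epsilon_\lambda^2E[(Z_\lambda-\zeta)^2\partial_\lambda^2f]$. By Gaussian integration by parts, this equals

$$\sum_\lambda\frac{2\epsilon_\lambda^2}{s_\lambda+r\epsilon_\lambda}\,E\Big[\big(Z_\lambda(Z_\lambda-\zeta)^2-2(Z_\lambda-\zeta)\big)\,\partial_\lambda f\Big].$$

As $\eta\to0$, $\partial_\lambda f$ converges boundedly to the indicator that $\lambda$ attains the maximum. Lemma 3 applies for every $r$, and it bounds the limit by $C\langle\epsilon_\lambda^2\rangle/\zeta$. Taylor's formula and dominated convergence give (19).

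Since $\phi(0)+\phi'(0)=\langle(a_\lambda-\zeta)s_\lambda'\rangle$, we conclude that

$$\Gamma(\mathbf s')\le\Big\langle a_\lambda s_\lambda'+\frac C\zeta(s_\lambda'-s_\lambda)^2\Big\rangle\le\Big\langle a_\lambda\,\frac{s_\lambda'^2+s_\lambda^2}{2s_\lambda}\Big\rangle .$$

The last step uses $a_\lambda/(2s_\lambda)\ge\zeta/(4R)\ge C/\zeta$, which holds for large $t$. The right side is affine in the $s_\lambda'^2$, and it equals $\Gamma(\mathbf s)$ at $\mathbf s'=\mathbf s$. So $\Gamma$ has an affine majorant touching it at every point, and it is concave in the variances. ∎

### D. Proof of Theorem 2

Constants now depend on $\delta$. Theorem 1 settles the case $\beta<\beta_0$, so we assume that $\beta$ and $t$ are large. The average $\overline m=\langle m_\lambda\rangle$ is the same for every fractional association, and (6) equals $\overline m+\Gamma(\mathbf s^\circ)$.

*Step 1: Regular groups.* Taking $b=\beta$ in (2) and (4) gives

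$$x(1-C/\beta)\le p_k/w_k\le x,\qquad|x_A-xw(A)|\le Cx(1+w(A))/\beta .\tag{20}$$

Call $A$ *regular* if $1/2\le w(A)\le2$. For such a group, (8), (20) and the variance condition give $\psi_A''\asymp x$ on $[-1,1]$. By (9), the range $|z|\le c\sqrt x$ has $|\theta|\le1$ and $q_A'\asymp\sqrt x$. This range contains $[0,2\zeta]$ because $\beta$ is large. Hence $b_A\asymp\beta$ and $x-Lb_A\ge x/2$. Pure groups are regular, so $b_k\asymp\beta$. It follows that $s_A^2\asymp xw(A)$ for every group.

Define the defect $\Delta_A=|x_A-x|+x|w(A)-1|$. We have $x(w(A)-1)^+\le C(x_A-x)^+$, by (12) for regular groups and by (20) when $w(A)>2$. Also $(x-x_A)^+\le x(1-w(A))^+$ by (12). Since $\langle w_\lambda\rangle=1$, every fractional association satisfies

$$\langle\Delta_\lambda\rangle\le C\langle(x_\lambda-x)^+\rangle .\tag{21}$$

*Step 2: The fitted normal law.* We show that, for regular $A$ and all real $z$,

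$$|q_A(z)-m_A-s_Az|\le C\big(\Delta_A/\beta+\zeta|z-\zeta|+(z-\zeta)^2\big).\tag{22}$$

The two functions $e_k(b)-w_k(x-Lb)$ and $w_kL(b-b_k)^2/b$ vanish at $b_k$, together with their first derivatives. Their second derivatives are $\psi_k''(1/b)/b^3$ and $\zeta^2w_kb_k^2/b^3$. Applying (9) to the pure group and then using (8), we get

$$\psi_k''(1/b)=\zeta^2w_kb_k^2\,(1+O(1/\beta))\qquad\text{for }b\asymp\beta.\tag{23}$$

So the two nonnegative functions agree within a factor $1+O(1/\beta)$. Let $\tilde e_A(b)=m_A+s_A^2/(2b)$. Summing over the users gives

$$e_A(b)-w(A)(x-Lb)=(1+O(1/\beta))\big(\tilde e_A(b)-w(A)(x-Lb)\big)\qquad\text{for }b\asymp\beta.\tag{24}$$

The minimum of $\tilde e_A(b)+Lb$ is $m_A+\zeta s_A$, attained at $b=s_A/\zeta\asymp\beta$. At $b=b_A$, the left side of (24) is at most $\Delta_A$. Hence $m_A+\zeta s_A\le x_A+C\Delta_A/\beta$. At $b=s_A/\zeta$, the last factor in (24) is therefore at most $2\Delta_A$, which gives the reverse inequality. Thus

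$$q_A(\zeta)=m_A+\zeta s_A+O(\Delta_A/\beta).$$

By (9) and (23), $q_A'(\zeta)=s_A(1+O(1/\beta))=s_A+O(\zeta)$. Since $|q_A''|\le2$ for $|z|\le c\sqrt x$, (22) follows in that range. Outside it, $0\le q_A(z)\le2\mu_A+z^2/2$, and every term on the left of (22) is $O(z^2)=O((z-\zeta)^2)$.

*Step 3: Converse.* Take an optimal association. Theorem 1 and (17) give $E(U-x)^+\le C\beta$. We also have $P(U\le u)\le\langle F_\lambda(u)^g\rangle$, and $F_\lambda(u)^g\le1/e$ for $u<x_\lambda$. Hence $(1-1/e)\langle(x_\lambda-x)^+\rangle\le E(U-x)^+$. By (21), $\langle\Delta_\lambda\rangle\le C\beta$.

Move fractional users from states of weight above one to states of weight below one, until all weights equal one. Call the resulting values $\hat s_\lambda$. Then $\hat s_\lambda\asymp\sqrt x$ and $|s_\lambda^2-\hat s_\lambda^2|\le x|w_\lambda-1|$. So $\langle|s_\lambda-\hat s_\lambda|\rangle\le C\beta/\sqrt x=C/\zeta$.

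Let $I$ and $a_\lambda$ be as in (18), for the vector $\hat{\mathbf s}$. We claim that every original state satisfies

$$E[q_\lambda(Z_\lambda)\mid I=\lambda]\ge m_\lambda+a_\lambda s_\lambda-C(1+\Delta_\lambda/\beta).\tag{25}$$

For a regular state, this follows from (22) and Lemma 3. Any other state has $\Delta_\lambda\ge x(1+w_\lambda)/3$, and (9) gives $q_\lambda(z)\ge\mu_\lambda-\sqrt{\mu_\lambda}\,|z-\zeta|$. Each of $|m_\lambda-\mu_\lambda|$, $a_\lambda s_\lambda$ and $\sqrt{\mu_\lambda}$ is $O(x(1+w_\lambda)/\beta)$. So (25) holds in this case too.

Since $I$ is uniform and belongs to $Q$, averaging (25) and using (18) gives

$$EU\ge Eq_I(Z_I)\ge\overline m+\langle a_\lambda\hat s_\lambda\rangle-C=\overline m+\Gamma(\hat{\mathbf s})-C .$$

Any $j$ of the modified states have total weight $j$, and the last $j$ blocks of Algorithm 1 fill this weight with the largest indices. Hence $(s_\lambda^{\circ2})$ majorizes $(\hat s_\lambda^2)$. The latter vector is therefore a convex combination of permutations of the former [17]. As $\Gamma$ is symmetric, Lemma 1 gives $\Gamma(\hat{\mathbf s})\ge\Gamma(\mathbf s^\circ)$. Thus

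$$\tau^*\ge\overline m+\Gamma(\mathbf s^\circ)-C.\tag{26}$$

*Step 4: The cut of Algorithm 2.* By Lemma 1, $|y_\lambda|\le C\beta$. Extend the line to the right by copies of the last user. For $u\in[0.9x,1.1x]$, cut off successive blocks with $x_\lambda=u+y_\lambda$. The value $x_A$ increases continuously and strictly as a block grows, so the cut points depend continuously on $u$. By (20), each block has weight $u/x+O(1/\beta)$. Hence the blocks are regular, and for some $u$ they fill $[0,\Lambda)$ exactly. This proves that the required cut exists.

Let $\omega=\min_\lambda x_\lambda-x$. If $\omega>0$, then (13) at $z=\zeta$, together with $x/2\le x-Lb_\lambda^-\le x$, gives

$$\omega\le x(w_\lambda-1)+2L(b_\lambda^+-b_\lambda^-).$$

Averaging yields $\omega\le2L\beta/\Lambda\le2\beta$. So every $x_\lambda$ is at most $x+C\beta$, and (21) gives $\langle\Delta_\lambda\rangle\le C\beta$.

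Each cut point differs from the corresponding integer by at most $W=\sum_\lambda|w_\lambda-1|\le C\Lambda\beta/x$. Let $h(a)=\zeta^2b_k^2$ when position $a$ belongs to user $k$, and extend $h$ by constants. This function is nondecreasing with values in $[0,x]$, and $s_\lambda^2$ is its integral over block $\lambda$. Therefore

$$\sum_\lambda|s_\lambda^2-s_\lambda^{\circ2}|\le xW+\int_0^\Lambda\big(h(a+W)-h(a-W)\big)\,da\le3xW .$$

It follows that $\langle|s_\lambda-s_\lambda^\circ|\rangle\le C/\zeta$.

*Step 5: Achievability.* Averaging (22) at $z=\zeta$ gives $u=\langle x_\lambda\rangle\le\overline m+\zeta\langle s_\lambda^\circ\rangle+C$. Applying (22) at both $z$ and $\zeta$ gives

$$q_\lambda(z)\le u+y_\lambda+s_\lambda^\circ(z-\zeta)+|s_\lambda-s_\lambda^\circ|\,|z-\zeta|+C\big(\Delta_\lambda/\beta+\zeta|z-\zeta|+(z-\zeta)^2\big).$$

The functions $q_\lambda$ satisfy the hypotheses of Lemma 3. Indeed, their slopes on $[0,\zeta]$ are of order $\sqrt x$, and their values at $\zeta$ differ by $O(\sqrt x/\zeta)$. Evaluate the last inequality at the state that attains $U$, and take expectations. By Lemma 3 and Step 4, the error terms contribute $O(1)$. Hence

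$$EU\le u+\Gamma(\mathbf s^\circ)-\zeta\langle s_\lambda^\circ\rangle+C\le\overline m+\Gamma(\mathbf s^\circ)+C .$$

Rounding adds $O(1)$ by Appendix A. With (26), this proves the theorem. ∎

### E. Proof of Theorem 3

Let $\sigma_A^2=\psi_A''(0)$. Every group satisfies

$$q_A(z)=\mu_A+\sigma_Az+O(\zeta^2)\qquad(0\le z\le\zeta).\tag{27}$$

If $\sigma_A\ge2\zeta$, then $\theta\le1$ on this range, and (27) follows from (9). Otherwise, the choice $\theta=1$ gives $0\le q_A(z)-\mu_A\le\sigma_A^2+L$, which again implies (27).

The pure group of user $k$ has mean $n_k=p_k/w_k$ and variance $n_k(1-p_k)$. By (27), $\sqrt{n_k}=\sqrt x+O(\zeta)$, and then

$$x=n_k+\zeta\sqrt{x(1-p_k)}+O(\zeta^2).$$

Since $x\ge\mu$ and $\mu/\zeta^2\to\infty$, we get $x\sim\mu$ and $w_k\sim p_k/\mu$, uniformly in $k$. Multiplying the last display by $w_k/\Lambda$ and summing gives $x=\mu+(\rho_1+o(1))\zeta\sqrt\mu$. The first claim now follows from Theorem 1.

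Now fix $\epsilon\in(0,1)$ and a mean-balanced association. Its variances average to $\rho_2^2\mu$, and each is at most $\mu+1$. So at least a fraction $\epsilon/2$ of the states have variance at least $(\rho_2^2-\epsilon)^+\mu$. By (7) and Maclaurin's inequality, with probability $1-o(1)$ one of these states belongs to $Q$ and has $Z_\lambda\ge(1-\epsilon)\zeta$. On that event, (27) gives

$$U\ge\mu+(1-\epsilon)\zeta\sqrt{(\rho_2^2-\epsilon)^+\mu}-O(\zeta^2).$$

Finally, $E(\mu-U)^+=O(\sqrt\mu)$ by (9). Letting $\epsilon\to0$ proves the second claim. ∎
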